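# NORMAL APPROXIMATION FOR THE SLICED INDEPENDENCE TEST WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sliced independence test sorts $n$ observations and divides them into slices of size $c$. Under dependence, its statistic is known to be asymptotically normal when the conditional distribution is sufficiently regular. We show that, for every joint distribution with a nonconstant response, the statistic is within Wasserstein distance $O(c^2/n)$ of the normal law with the same mean and variance. The constant is absolute for continuous responses. This leads to two exact thresholds among slice sizes $c=o(n)$. The standardized statistic is asymptotically normal under every fixed distribution with a nonzero influence function if and only if $c=o(n^{1/4})$. It is asymptotically normal uniformly over distributions with a continuous response and a dependence coefficient bounded away from one if and only if $c=o(n^{1/5})$. We also give a necessary and sufficient condition for a root-$n$ normal limit centered at the population coefficient.

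*Key words and phrases:* Berry–Esseen bound, concomitants, measure of association, rank tests, slicing.

## 1. Introduction

The sliced independence test of Zhang, Chen and Zhu (2022) estimates the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). It does so by comparing the responses within slices of $c$ consecutive observations. Both its power and its accuracy as an estimator are governed by its distribution under dependence. One would like a normal approximation to that distribution to have three features.

1. *Free of smoothness:* It does not restrict how the conditional law of $Y$ varies with $X$.
2. *Quantitative:* It has an error bound for every $n$ and $c$.
3. *Sharp in the slice size:* It identifies how fast $c$ may grow.

Zhang, Chen and Zhu (2022, Thms. 1 and 2) proved asymptotic normality under dependence for fixed $c$, and for $c=O(n^\alpha)$ with a suitable $\alpha<1/2$. They assumed variation and tail conditions of the kind used by Hsing and Carroll (1992) and Zhu and Ng (1995). Ngou et al. (2026) studied the same statistic for continuous margins and atomless conditional laws. They proved normality, and efficiency for diverging $c$, under conditions that make the error of treating a slice as homogeneous $o(n^{-1/2})$ in mean-square norm. Klein et al. (2025) and Dette and Han (2026) constructed other efficient estimators, also under regularity conditions.

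For Chatterjee's statistic, which compares all adjacent observations, smoothness is not needed if one centers at the mean. Lin and Han (2022) showed this for continuous distributions, and Kroll (2024) showed it in general. Auddy, Deb and Nandy (2024) gave Wasserstein bounds for that statistic near independence, under regularity conditions.

Slicing differs from adjacent comparison in one essential respect. Inserting an observation changes a bounded number of adjacent pairs, but it changes every slice to its right. The slice boundaries drift like a random walk, and they can resonate with oscillations of the conditional law. About $c^2$ observations pass before the boundaries lose their alignment with such an oscillation.

We show that $c^2/n$ bounds the error of the normal approximation for every distribution, up to a factor depending only on the law of the nonconstant response (Theorem 1). For $c=o(n)$, we then prove that $n^{1/4}$ is the exact threshold for fixed distributions with a nonzero influence function (Theorem 2). For continuous responses with a dependence coefficient bounded away from one, $n^{1/5}$ is the exact threshold for uniform normality (Theorem 3). The analogue of the theorems of Lin and Han and of Kroll thus holds for slowly growing slices and fails for larger ones. Theorem 4 replaces the earlier sufficient conditions for centering at the population value by one that is also necessary. We are not aware of earlier smoothness-free error bounds, or of such thresholds, for this statistic.

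Section 2 recalls the estimator, and Section 3 states the results. Section 4 treats general sums over slices, and Section 5 concludes. Complete proofs follow in the Supplementary Material.

## 2. The Slicing Estimation Procedure

### 2.1. A brief review

Let $X$ and $Y$ be real random variables. Throughout, $Y$ is not almost surely constant. Write $\mu$ for its law, $G(t)=\mathrm{pr}(Y\ge t)$ and $s(t;x)=\mathrm{pr}(Y\ge t\mid X=x)$. Put

$$
\theta_2=\int G(1-G)\,\mathrm d\mu,\qquad a(t)=E[s(t;X)\{1-s(t;X)\}],\qquad \mathcal S=1-\theta_2^{-1}\int a\,\mathrm d\mu .
$$

Then $\mathcal S$ is the dependence coefficient. We have $\theta_2>0$, and $\theta_2=1/6$ if $Y$ is continuous.

Take a random sample of size $n=Hc$, with $c\ge2$. Sort it by $X$, breaking ties at random, and cut it into $H$ consecutive slices of size $c$. Write $j\sim l$ if the distinct observations $j$ and $l$ share a slice. Sums over $j\sim l$ run over unordered pairs. With $r_j=\#\{i:Y_i\le Y_j\}$ and $R_j=\#\{i:Y_i\ge Y_j\}$, the slicing estimator is

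$$
\widehat{\mathcal S}=1-\frac{n-1}{c-1}\cdot\frac{\sum_{j\sim l}|r_j-r_l|}{\sum_{i=1}^nR_i(n-R_i)} .
$$

This is (2.5) of Zhang, Chen and Zhu (2022) with the choice $T_i=Y_i$. We set $\widehat{\mathcal S}=0$ if all responses are equal.

### 2.2. Variance and bias components

Let $\|\cdot\|$ be the norm of $L^2(\mu)$. Define

$$
\begin{aligned}
b(y)&=G(y)\{1-G(y)\}-\theta_2+\int\{1(y\ge t)-G(t)\}\{1-2G(t)\}\,\mathrm d\mu(t),\\
\varphi(x,y)&=\|1(y\ge\cdot)-s(\cdot\,;x)\|^2+a(y)-(1-\mathcal S)\{b(y)+2\theta_2\}.
\end{aligned}
$$

Both functions have mean zero and are bounded by absolute constants. We call $-\varphi/\theta_2$ the influence function. For continuous margins, $b(Y)=0$, and this is the efficient influence function of Klein et al. (2025).

Let $V(t_1,t_2;x)=\mathrm{cov}\{1(Y\ge t_1),1(Y\ge t_2)\mid X=x\}$, and put

$$
\theta_1=E\iint V(t_1,t_2;X)^2\,\mathrm d\mu(t_1)\,\mathrm d\mu(t_2),\qquad
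\tau_*^2=\frac{E\varphi(X,Y)^2}{\theta_2^2},\qquad
\tau^2=\tau_*^2+\frac{2\theta_1}{(c-1)\theta_2^2}.
$$

The heterogeneity within slices is measured by

$$
B_n=\frac1{n(c-1)}\sum_{j\sim l}\|s(\cdot\,;X_j)-s(\cdot\,;X_l)\|^2 .
$$

Up to a factor of two, this quantity appears in Ngou et al. (2026).

## 3. The Sliced Independence Test under Dependence

Let $d_W$ be the Wasserstein distance of order one, that is, the $L^1$ distance between distribution functions. Write $\sigma_n^2=\mathrm{var}(\widehat{\mathcal S})$ and, when $\sigma_n>0$, $Z_n=(\widehat{\mathcal S}-E\widehat{\mathcal S})/\sigma_n$. Limits are taken along any sequence of pairs $(H,c)$ with $n=Hc\to\infty$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every distribution of $(X,Y)$ with $Y$ nonconstant, every $c\ge2$ and every $H\ge1$,*

$$
d_W\big\{\widehat{\mathcal S},\ \mathcal N(E\widehat{\mathcal S},\sigma_n^2)\big\}\le\frac{C\,c^2}{\theta_2^2\,n}.
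$$

The bound allows atoms in either variable and arbitrarily irregular conditional laws. It gives a central limit theorem whenever $n\sigma_n/c^2\to\infty$. The next two theorems show that the resulting ranges of $c$ cannot be enlarged.

**Theorem 2.** *Assume $c=o(n)$.*

*(i) If $c=o(n^{1/4})$, then for every fixed distribution with $\tau_*>0$,*

$$
\liminf n\sigma_n^2\ge\tau_*^2\qquad\text{and}\qquad d_W\{Z_n,\mathcal N(0,1)\}=O(c^2/n^{1/2})\to0 .
$$

*(ii) If $c$ is not $o(n^{1/4})$, there is a fixed distribution with a bounded density, $\tau_*>0$ and $\mathcal S\le1/2$ under which no deterministic centering and scaling of $\widehat{\mathcal S}$ converges in distribution to $\mathcal N(0,1)$.*

*(iii) If $c$ is fixed, then $n\sigma_n^2\to\tau^2$ and $n^{1/2}(\widehat{\mathcal S}-E\widehat{\mathcal S})\xrightarrow{d}\mathcal N(0,\tau^2)$ for every fixed distribution. If $c\to\infty$ and $c=o(n^{1/4})$, there is a fixed distribution with a bounded density and $\tau_*>0$ for which $\limsup n\sigma_n^2=\infty$.*

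Under smoothness conditions, larger slices reduce the asymptotic variance. Part (iii) shows that, without such conditions, even a slowly diverging $c$ can destroy the root-$n$ rate. Normality survives up to $n^{1/4}$ provided that one scales by $\sigma_n$.

The example for part (ii) with $n=c^4$ has a nonnormal subsequential limit at the root-$n$ scale. Hence $c^2$ cannot be replaced in Theorem 1 by any function that is $o(c^2)$.

Power calculations also involve distributions that change with $n$. Let $\mathcal P(s_0)$ be the class of all distributions with $Y$ continuous and $\mathcal S\le s_0$.

**Theorem 3.** *Assume $c=o(n)$, and fix $s_0\in[1/2,1)$.*

*(i) If $c=o(n^{1/5})$, then $\sup_{\mathcal P(s_0)}d_W\{Z_n,\mathcal N(0,1)\}=O\{(c^5/n)^{1/2}\}\to0$.*

*(ii) If $c$ is not $o(n^{1/5})$, there is a sequence of distributions in $\mathcal P(1/2)$ along which no deterministic centering and scaling of $\widehat{\mathcal S}$ converges in distribution to $\mathcal N(0,1)$.*

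For a continuous response, the test rejects when $\widehat{\mathcal S}$ exceeds $t_n=z_{1-\alpha}[4/\{5n(c-1)\}]^{1/2}$. If $c=o(n^{1/5})$, its power is therefore

$$
\Phi\{(E\widehat{\mathcal S}-t_n)/\sigma_n\}+o(1),
$$

uniformly over $\mathcal P(s_0)$, where $\Phi$ is the standard normal distribution function. This covers the null hypothesis, local alternatives and fixed alternatives at once.

Finally, we center at the population value.

**Theorem 4.** *Fix any distribution with $Y$ nonconstant. If $c$ is fixed, then*

$$
n^{1/2}(\widehat{\mathcal S}-\mathcal S+B_n/\theta_2)\xrightarrow{d}\mathcal N(0,\tau^2).
$$

*If $c\to\infty$ and $c=o(n)$, the same holds with $\tau_*^2$ in place of $\tau^2$. In both cases, $n^{1/2}(\widehat{\mathcal S}-\mathcal S)$ has a centered normal limit if and only if $n^{1/2}B_n\to0$ in probability.*

Thus one necessary and sufficient condition replaces (C1)–(C2) and (C1\*)–(C2\*) in Theorems 1(ii) and 2(ii) of Zhang, Chen and Zhu (2022). The proof uses the conditional decomposition familiar from the slicing literature; see also Ngou et al. (2026). Theorems 1–3 require a different argument, because there the fluctuations of $B_n$ need not be negligible.

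## 4. An Extension to General Slice Sums

Theorem 1 rests on a result that does not use the form of the estimator. Here $X$ is real, and $Y$ may take values in any standard Borel space. Let $g$ be a bounded measurable function of $c$ ordered observations. The associated *slice sum* $f$ is the sum of the values of $g$ over the $H$ slices.

**Theorem 5.** *There is an absolute constant $C$ such that every slice sum satisfies*

$$
d_W\{f,\ \mathcal N(Ef,\mathrm{var}\,f)\}\le C\,c\,\sup|g| .
$$

This applies, for example, to each entry of the within-slice covariance estimate used in sliced inverse regression, when the predictors are bounded.

The proof treats the unfinished slice in a Poisson sample as an inhomogeneous Markov chain. Central limit theory for such chains goes back to Dobrushin (1956). Dolgopyat and Hafouta (2021) and Hafouta and Williams (2025) obtained Berry–Esseen bounds for bounded functionals without assumptions on variance growth, and our exponential estimate is in their spirit. Martingale methods for rank estimators appear in Chhaibi, Gamboa and Pellegrini (2026). Conditioning on the sample size by Fourier inversion is classical; see Holst (1979). The ingredient specific to slicing is Lemma 2: although one inserted observation may alter every slice, it changes the *expected* slice sum by only $O(\sup|g|)$.

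## 5. Conclusion

Without smoothness, the slicing estimator is normal up to an error of order $c^2/n$. This gives the exact thresholds $n^{1/4}$ and $n^{1/5}$ in the settings of Theorems 2 and 3. These are worst-case thresholds, and they do not conflict with the wider ranges known under independence or smoothness. Theorems 1–3 center at $E\widehat{\mathcal S}$, so they do not by themselves give confidence intervals for $\mathcal S$. We have not studied the estimation of $\sigma_n$, optimal rates in the Kolmogorov distance, or multivariate $X$.

## Supplementary Material

Below, $C$ denotes absolute constants, and $\|\cdot\|_p$ is the $L^p$ norm. Auxiliary symbols may be reused in different sections.

By the distributional transform, we may write $X=F_X^{-1}(U)$, where $U$ is uniform on $(0,1)$ and is conditionally independent of $Y$ given $X$. Sorting by $U$ is sorting by $X$ with random tie-breaking. Let $\nu_u$ be the law of $Y$ given $U=u$. For any finite configuration of points $(u,y)$, we form slices from the left and let $f$ be the sum of $g$ over the complete slices. In Sections S.1 and S.2 we normalize so that $|g|\le c$.

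### S.1. Inserting an observation

Let $\pi_{k,j}(p)=\binom kjp^j(1-p)^{k-j}$ and $q_{k,l}=\sum_{j\equiv l}\pi_{k,j}$. All congruences are modulo $c$.

**Lemma 1.** *We have $\sum_{l=0}^{c-1}|q_{k,l}(p)-1/c|\le C\exp\{-8kp(1-p)/c^2\}$ and $\int_0^1|q_{k,l}'(p)|\,\mathrm dp\le C$.*

*Proof.* With $\omega=e^{2\pi i/c}$ and $-c/2<r\le c/2$,

$$
q_{k,l}(p)=c^{-1}\sum_r\omega^{-rl}(1-p+p\omega^r)^k,\qquad |1-p+p\omega^r|\le\exp\{-8p(1-p)r^2/c^2\}.
$$

This gives the first claim when $kp(1-p)\ge c^2$. Otherwise the trivial bound $2$ suffices.

Let $p_0=\min(c^2/k,1/2)$. If $p_0<1/2$, differentiation gives

$$
|q_{k,l}'(p)|\le Ckc^{-2}\sum_{r\ge1}r\exp(-2kpr^2/c^2)\qquad(p_0\le p\le1/2).
$$

The integral of this bound is at most $C\sum_r r^{-1}e^{-2r^2}\le C$.

On $[0,p_0]$, the terms $\pi_{k,j}$ with $j\ge c^2$ are increasing, so their sum has variation at most one. At most $c$ terms remain, with indices spaced $c$ apart. Each is unimodal, and by Stirling's formula its maximum is at most $C\{(1+j)^{-1/2}+(1+k-j)^{-1/2}\}$. Their variations sum to at most $C\{1+\sum_{r=1}^c(rc)^{-1/2}\}\le C$. The interval $[1/2,1]$ is symmetric. ∎

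**Lemma 2.** *Consider a fixed configuration in $[0,u]$, followed by $k$ independent observations from the law of $(U,Y)$ given $U>u$. Inserting a fixed point $(v,y)$, with $v\ge u$ and to the right of the fixed configuration, changes $Ef$ by at most $Cc$.*

*Proof.* Slices lying wholly before the new point do not change. In each of the two configurations, at most one slice contains the new point or straddles its position. These slices contribute at most $2c$. Every other slice consists of $c$ consecutive random points to the right of $v$, so we may assume $k'=k-c\ge0$.

For $0\le j\le k'$, let $w_j$ be the window of $c$ consecutive random points that has $j$ random points on its left. Let $\tilde g(w)$ equal $g(w)$ if $w$ lies to the right of $v$, and zero otherwise. For some $l$, the remaining change is

$$
\sum_{j\equiv l-1}E\tilde g(w_j)-\sum_{j\equiv l}E\tilde g(w_j).\tag{S.1}
$$

Rescale $(u,1)$ to $(0,1)$. The locations $u_1<\dots<u_c$ in $w_j$ have density $\pi_{k',j}(p)$ with respect to the measure

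$$
\mathfrak m(\mathrm du_1\cdots \mathrm du_c)=\frac{k!}{k'!}(u_1+1-u_c)^{k'}\mathrm du_1\cdots \mathrm du_c,\qquad\text{where } p=\frac{u_1}{u_1+1-u_c}.
$$

Given the locations, the law of the responses does not depend on $j$. For the window $w_j$, the variable $p$ has the beta density $(k'+1)\pi_{k',j}(p)$. Summing over $j$ shows that the image of $\mathfrak m$ under $p$ is $(k'+1)\,\mathrm dp$. Hence (S.1) is bounded in absolute value by

$$
c\int_0^1(k'+1)|q_{k',l-1}-q_{k',l}|\,\mathrm dp=c\int_0^1|q_{k'+1,l}'|\,\mathrm dp\le Cc.\qquad∎
$$

We use two models: the sample of size $n$, and the Poisson process with intensity $n\,\mathrm du\,\nu_u(\mathrm dy)$. In either model, let $N$ be the point measure, $N_u$ the number of points in $[0,u]$, and $\mathcal F_u$ the $\sigma$-field they generate. The compensated measure is $\widetilde N=N-\lambda_u\,\mathrm du\,\nu_u(\mathrm dy)$. Here $\lambda_u=(n-N_{u-})/(1-u)$ for the sample, and $\lambda_u=n$ for the Poisson process.

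**Lemma 3.** *In both models there is a predictable $\psi$, linear in $g$, such that*

$$
E(f\mid\mathcal F_u)-Ef=\int_{[0,u]}\psi\,\mathrm d\widetilde N,\qquad|\psi|\le Cc .
$$

*In the Poisson model, $\psi(u,y)$ depends on the past only through the unfinished slice. In the sample model, $\|E(f\mid\mathcal F_u)-Ef\|_4\le Ccn^{1/2}$.*

*Proof.* Every right-continuous martingale in the natural filtration of a nonexplosive marked point process is a constant plus a predictable integral against $\widetilde N$ (Brémaud (1981, Chap. VIII)). The compensator is continuous, so the integrand can be read off from the jumps.

Let $\Psi_k(u,\eta)$ be the expected slice sum of a configuration $\eta$ followed by $k$ independent observations in $(u,1)$. It is continuous in $u$. If $\eta$ is the past, the jump caused by a point $(u,y)$ in the sample model is

$$
\psi(u,y)=\Psi_{k-1}\{u,\eta\cup(u,y)\}-\Psi_k(u,\eta),\qquad k=n-N_{u-}\ge1 .
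$$

By Lemma 2, both terms are within $Cc$ of $\Psi_{k-1}(u,\eta)$. We set $\psi=0$ when $k=0$.

In the Poisson model, the jump is the average of $\Psi_k\{u,\eta\cup(u,y)\}-\Psi_k(u,\eta)$ over a Poisson $k$. Completed slices cancel in this difference, and Lemma 2 applies again.

In the sample model the quadratic variation is at most $Cc^2n$. The last claim follows from the Burkholder–Davis–Gundy inequality. ∎

### S.2. Proof of Theorem 5

Let $K\ge2$ be an absolute constant, chosen in Step 3. If $n<Kc^2$, then $|f|\le Kc^2$ and there is nothing to prove. Otherwise divide $[0,1]$ into $m$ equal blocks so that $\Lambda=n/m\in[Kc^2,2Kc^2]$.

We work in the Poisson model. Let $M_k$ be the count in block $k$, and $M=\sum_kM_k$. Conditioning on $M=n$ gives the sample model. Let $\xi_k$ be the list of points in the unfinished slice after block $k$, with $\xi_0$ empty. Then $(\xi_k)$ is a Markov chain. The constants in Steps 1 and 2 do not depend on $K$.

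*Step 1: mixing.* Let $|w|\le\pi/c$, and let $h$ be a complex function with $|h|\le1$. We claim that there is a constant $\bar h$, with $|\bar h|\le1$, such that

$$
\big|E\{e^{iwM_k}h(\xi_k)\mid\xi_{k-1}\}-\bar h\exp\{\Lambda(e^{iw}-1)/2\}\big|\le C/K.\tag{S.2}
$$

Let $M'$ be the count in the first half of the block. The second half contains at least $c$ points, except with probability at most $C/K$. Condition on such a second half. Then $h(\xi_k)$ is a function of $(|\xi_{k-1}|+M')\bmod c$, where $|\xi|$ is the number of points in $\xi$.

Expand this function in a discrete Fourier series, whose coefficients have modulus at most one. The zero frequency gives the main term of (S.2). For $0<|r|\le c/2$, the distance from $w+2\pi r/c$ to $2\pi\mathbb Z$ is at least $\pi|r|/c$. Hence $|Ee^{i(w+2\pi r/c)M'}|\le e^{-Kr^2}$, and summing over $r$ proves (S.2).

Ibragimov's inequality bounds the maximal correlation of two $\sigma$-fields by twice the square root of their uniform mixing coefficient (Ibragimov and Linnik (1971, Thm. 17.2.3)). By (S.2) with $w=0$, for all large enough $K$,

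$$
\|E\{h(\xi_{k-1})\mid\xi_k\}\|_2\le\tfrac14\|h(\xi_{k-1})\|_2\quad\text{whenever }Eh(\xi_{k-1})=0.\tag{S.3}
$$

*Step 2: an exponential estimate.* Let $\chi(u,y)$ be a complex predictable function that depends on the past only through the unfinished slice. Suppose that $|\chi|\le\delta\Lambda^{-1/2}$, with $\delta\le1/8$. Let $\Delta_k$ be its integral against $\widetilde N$ over block $k$. Put

$$
\kappa_k=E(|\Delta_k|^2\mid\xi_{k-1})\le\delta^2,\qquad v_k=E\kappa_k .
$$

Let $D$ be the real or imaginary part of $\Delta_k$, and let $\delta^2Q$ be its predictable variation, so that $Q\le1$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the exponential martingale gives $E\{e^{-Q}\cosh(D/\delta)\mid\xi_{k-1}\}\le1$. Therefore

$$
E\{\cosh(D/\delta)-1\mid\xi_{k-1}\}\le e\,E(1-e^{-Q}\mid\xi_{k-1})\le e\,\kappa_k/\delta^2 .
$$

One of the two parts has modulus at least $|\Delta_k|/2$. Also $x^pe^{x/4}\le C\{\cosh(x/2)-1\}$ for $x\ge0$ and $p=2,3$. It follows that

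$$
E(|\Delta_k|^pe^{2|\Delta_k|}\mid\xi_{k-1})\le C\delta^{p-2}\kappa_k,\qquad p=2,3.\tag{S.4}
$$

Define

$$
E_k=Ee^{\Delta_1+\dots+\Delta_k},\quad\rho_k=E(e^{\Delta_1+\dots+\Delta_k}\mid\xi_k)/E_k,\quad r_k=E_k/E_{k-1},\quad e_k=\|\rho_k-1\|_2,
$$

with $E_0=\rho_0=1$. The Markov property gives $r_k\rho_k=E(\rho_{k-1}e^{\Delta_k}\mid\xi_k)$. Consider first the mean of this identity and then its centered part. Using $E(\Delta_k\mid\xi_{k-1})=0$, $\|\kappa_k\|_2\le\delta v_k^{1/2}$, (S.3) and (S.4), we obtain

$$
r_k=1+\tfrac12E\Delta_k^2+O(\delta v_k+\delta e_{k-1}v_k^{1/2}),\qquad
|r_k|e_k\le(\tfrac14+C\delta)e_{k-1}+Cv_k^{1/2}.
$$

Let $\delta\le\delta_0$, a small absolute constant. Induction shows that $E_k\ne0$, $e_k\le1$, $|r_k-1|\le C\delta v_k^{1/2}$ and $e_k\le e_{k-1}/2+Cv_k^{1/2}$. Thus $e_k\le C\delta$ and $\sum e_k^2\le C\sum v_k$. Summing $\log r_k$ and using the Cauchy–Schwarz inequality gives

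$$
E_m=\exp\Big\{\tfrac12\sum_kE\Delta_k^2+O\Big(\delta\sum_kv_k\Big)\Big\}.\tag{S.5}
$$

We take $\delta_0$ so small that the error term has modulus at most $\sum v_k/4$.

*Step 3: conditioning on $M=n$.* Put

$$
\beta=\mathrm{cov}(f,M)/n,\qquad W=f-Ef-\beta(M-n),\qquad\sigma^2=\mathrm{var}\,W .
$$

By Lemma 3, $W=\int(\psi-\beta)\,\mathrm d\widetilde N$, where $|\psi-\beta|\le C_0c$ for an absolute $C_0\ge1$. Hence $\sigma\le C_0cn^{1/2}$.

For complex $z$ and real $w$, take $\chi=z(\psi-\beta)+iw$ and $\delta=\Lambda^{1/2}(C_0c|z|+|w|)$. Because $W$ and $M$ are uncorrelated,

$$
\sum_kE\Delta_k^2=z^2\sigma^2-nw^2,\qquad\sum_kv_k=|z|^2\sigma^2+nw^2 .
$$

Let $J=c\,1(M\equiv0)$ and $\Upsilon(z,w)=E\{e^{zW+iw(M-n)}J\}$. Since $c$ divides $n$, Fourier inversion and Stirling's formula give

$$
E(e^{zW}\mid M=n)=\{1+O(1/n)\}\Big(\frac n{2\pi}\Big)^{1/2}\int_{-\pi/c}^{\pi/c}\Upsilon(z,w)\,\mathrm dw.\tag{S.6}
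$$

Restrict $z$ to $|z|\le z_0=\delta_1/(C_0c\Lambda^{1/2})$, where $\delta_1\le\delta_0/2$. Call $w$ *large* if $\delta_0/(2\Lambda^{1/2})<|w|\le\pi/c$. For large $w$, use (S.2), and use (S.4) with the integrand $z(\psi-\beta)$. They show that the operator $h\mapsto E\{e^{\Delta_k}h(\xi_k)\mid\xi_{k-1}\}$ has norm on $L^\infty$ at most

$$
\exp\{-\delta_0^2/(4\pi^2)\}+C/K+C\delta_1 .
$$

Fix $K$ large and $\delta_1$ small so that (S.3) holds and this bound is an absolute constant $\gamma<1$. From now on, $\Lambda\asymp c^2$ and $z_0\asymp c^{-2}$.

The factor $J$ requires a separate estimate for the last block. Let $T=|M_m-\Lambda|/\Lambda^{1/2}$. The increment of $E(f\mid\mathcal F_u)$ over that block is the sum over the slices completed there, minus its conditional mean. That sum has modulus at most $M_m+c$. Hence the increment of $W$ has modulus at most $Cc^2(1+T)$, and

$$
|\Delta_m|\le C\delta(1+T),\qquad|e^{\Delta_m}|\le e^{C(1+T)} .
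$$

For each fixed $A$, exponential tilting by $\pm A\Lambda^{-1/2}$ gives $\mathrm{pr}(M_m=j)\le C_A\Lambda^{-1/2}\exp(-A|j-\Lambda|/\Lambda^{1/2})$. Summing over one residue class, and using $c\le\Lambda^{1/2}$, gives for each fixed $A$

$$
E(e^{AT}J\mid\xi_{m-1})\le C_A.\tag{S.7}
$$

For large $w$, we conclude that $|\Upsilon(z,w)|\le C\gamma^m$.

For the other $w$ we have $\delta\le\delta_0$, and

$$
\Upsilon/E_{m-1}=EJ+E\{(\rho_{m-1}-1)J\}+E\{\rho_{m-1}(e^{\Delta_m}-1)J\}=1+O(e^{-m}+\delta).
$$

Here we used (S.7), $e_{m-1}\le C\delta$, and $EJ=\sum_r\exp\{n(\omega^r-1)\}=1+O(e^{-m})$. Also $r_m=1+O(\delta^2)$. If $\sigma|\mathrm{Re}\,z|\le1$, then (S.5) yields

$$
\big|\Upsilon(z,w)-e^{(z^2\sigma^2-nw^2)/2}\big|\le C(c^2|z|+c|w|+e^{-m})\,e^{-(|z|^2\sigma^2+nw^2)/8}.
$$

Insert both estimates into (S.6), and note that $n/c^2\asymp m$. For $|z|\le z_0$ and $\sigma|\mathrm{Re}\,z|\le1$, this gives

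$$
\big|E(e^{zW}\mid M=n)-e^{z^2\sigma^2/2}\big|\le C\big(c^2|z|e^{-|z|^2\sigma^2/8}+m^{-1/2}\big).\tag{S.8}
$$

*Step 4: inversion.* Given $M=n$, the variable $W$ differs from $f$ by a constant. If $\sigma z_0\le4$, take $z=\pm z_0/4$ in (S.8). This gives $E(W^2\mid M=n)\le Cc^4$, which proves the theorem in this case.

Otherwise put $T_0=\sigma z_0/2>2$ and $\epsilon=c^2/\sigma\asymp1/T_0$. Since $\sigma\le Cc^2m^{1/2}$, we have $m^{-1/2}\le C\epsilon$. Consider the entire function

$$
h(t)=t^{-1}\{E(e^{itW/\sigma}\mid M=n)-e^{-t^2/2}\}.
$$

By (S.8), and by the maximum principle on the unit disc, $|h(t)|\le C\epsilon/(1+|t|)$ whenever $|t|\le2T_0$ and $|\mathrm{Im}\,t|\le1$. Cauchy's estimate gives the same bound for $h'$ on $[-T_0,T_0]$.

We now use Esseen's smoothing argument. Let $\zeta$ be independent of everything else, with density proportional to $\{\sin(x/4)/x\}^4$. It has a finite absolute mean, and its characteristic function $\phi$ is continuously differentiable and supported on $[-1,1]$. Add $\zeta/T_0$ both to $W/\sigma$, given $M=n$, and to a standard normal variable. The difference $F$ of the resulting distribution functions has Fourier transform $ih(t)\phi(t/T_0)$. By Plancherel's identity,

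$$
\int|F|\le\Big\{\pi\int(1+x^2)F(x)^2\,\mathrm dx\Big\}^{1/2}\le C\epsilon .
$$

Removing the smoothing costs $C/T_0$. Thus the conditional law of $W$ is within Wasserstein distance $C\epsilon\sigma=Cc^2$ of $\mathcal N(0,\sigma^2)$. The bounds on $h(0)$ and $h'(0)$ show that its mean is $O(c^2)$ and its standard deviation is $\sigma+O(c^2)$. The theorem follows. ∎

Since $\sigma^2$ is at most the Poisson variance of $f$, the proof also shows that

$$
\mathrm{sd}_{\rm sample}(f)\le\mathrm{sd}_{\rm Poisson}(f)+Cc^2.\tag{S.9}
$$

### S.3. Proof of Theorem 1

For a slice with responses $y_1,\dots,y_c$, let

$$
g_t=(c-1)^{-1}\sum_{j<l}1\{\min(y_j,y_l)<t\le\max(y_j,y_l)\},
$$

so that $0\le g_t\le c/2$. Let $nA_n(t)$ be its slice sum, and put $a_n=EA_n$. Let $\mu_n$ and $G_n$ be the empirical versions of $\mu$ and $G$. Then

$$
\widehat\theta_2(1-\widehat{\mathcal S})=\int A_n\,\mathrm d\mu_n,\qquad\text{where }\widehat\theta_2=\frac n{n-1}\int G_n(1-G_n)\,\mathrm d\mu_n .
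$$

Concavity of $p(1-p)$ gives $A_n\le2G_n(1-G_n)$. Hence both $1-\widehat{\mathcal S}$ and $q_n=\theta_2^{-1}\int a_n\,\mathrm d\mu$ lie in $[0,2]$.

Up to $O(1/n)$, $\widehat\theta_2$ is a U-statistic with kernel $1(y_2\ge y_1>y_3)$. Its Hoeffding decomposition gives

$$
\Big\|\widehat\theta_2-\theta_2-\int b\,\mathrm d\mu_n\Big\|_2\le C/n,\qquad\|\widehat\theta_2-\theta_2\|_4\le Cn^{-1/2}.\tag{S.10}
$$

The main point is the estimate

$$
\Big\|\int(A_n-a_n)\,\mathrm d(\mu_n-\mu)\Big\|_2\le Cc/n.\tag{S.11}
$$

To prove it, set $\mathcal A_u(t)=nE\{A_n(t)-a_n(t)\mid\mathcal F_u\}$ and $\mathcal B_u=nE(\mu_n-\mu\mid\mathcal F_u)$. Lemma 3 gives $\mathcal A_u(t)=\int_{[0,u]}\psi_t\,\mathrm d\widetilde N$. This holds for all $t$ simultaneously, by left-continuity in $t$.

Let $\bar\nu_u$ be the law of $Y$ given $U>u$, and let $\delta_y$ be the point mass at $y$. Direct differentiation shows that

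$$
\mathcal B_u=\sum_{U_i\le u}\delta_{Y_i}+(n-N_u)\bar\nu_u-n\mu=\int_{[0,u]}(\delta_y-\bar\nu_v)\,\widetilde N(\mathrm dv,\mathrm dy).
$$

Write $[h,m]=\int h(t)\,m(\mathrm dt)$. All these integrals are pathwise Stieltjes integrals, so Fubini's theorem gives

$$
[\mathcal A_1,\mathcal B_1]=\int[\mathcal A_{u-},\delta_y-\bar\nu_u]\,\mathrm d\widetilde N+\int[\psi_\cdot(u,y),\mathcal B_{u-}]\,\mathrm d\widetilde N+\int[\psi_\cdot(u,y),\delta_y-\bar\nu_u]\,\mathrm dN .
$$

The last term is bounded by $Ccn$. For fixed $(u,y)$, the first integrand has $L^4$ norm at most $Ccn^{1/2}$, by Lemma 3.

For the second integrand, let $|m|_*=\sup_{t<t'}|m((t,t'])|$. For any finite signed measure $m$, the function $\int g_t\,m(\mathrm dt)$ is bounded by $c|m|_*$. The bound on $\psi$ in Lemma 3 is deterministic, and $\psi$ is linear in $g$. Hence the second integrand is bounded by $Cc|\mathcal B_{u-}|_*$. By Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, its $L^4$ norm is also at most $Ccn^{1/2}$.

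By the martingale isometry and the Cauchy–Schwarz inequality, each of the first two terms has second moment at most $Cc^2n\int_0^1\|\lambda_u\|_2\,\mathrm du$. Since $\|\lambda_u\|_2\le n+\{n/(1-u)\}^{1/2}$, this is at most $Cc^2n^2$. Dividing $[\mathcal A_1,\mathcal B_1]$ by $n^2$ proves (S.11).

Now define

$$
f=n\int A_n\,\mathrm d\mu+\sum_i\{a_n(Y_i)-q_nb(Y_i)\}.\tag{S.12}
$$

This is a slice sum with $|g|\le Cc$. Put $D=1-\widehat{\mathcal S}-q_n$, so that $|D|\le2$. By (S.10) and (S.11),

$$
\|\widehat\theta_2D-(f-Ef)/n\|_2\le Cc/n .
$$

We also have the identity

$$
\theta_2D=\widehat\theta_2D+\widehat\theta_2D(\theta_2-\widehat\theta_2)/\theta_2+D(\theta_2-\widehat\theta_2)^2/\theta_2 .
$$

Using (S.10), $|\theta_2-\widehat\theta_2|\le1$ and $\|f-Ef\|_4\le Ccn^{1/2}$, and then centering, we obtain

$$
\big\|\theta_2n(\widehat{\mathcal S}-E\widehat{\mathcal S})+(f-Ef)\big\|_2\le Cc/\theta_2.\tag{S.13}
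$$

In particular, $|\theta_2n\sigma_n-\mathrm{sd}(f)|\le Cc/\theta_2$. Applying Theorem 5 to $f$ completes the proof. ∎

### S.4. Proof of Theorem 4

For a square-integrable function $h$ from $(0,1)$ to a separable Hilbert space, let

$$
\mathcal R_n(h)=\{n(c-1)\}^{-1}\sum_{j\sim l}\|h(U_j)-h(U_l)\|^2 .
$$

**Lemma 4.** *If $c=o(n)$, then $E\mathcal R_n(h)\to0$, in both the sample and the Poisson model.*

*Proof.* The map $\mathcal R_n^{1/2}$ is a seminorm, and $\mathcal R_n(h)\le2n^{-1}\sum_i\|h(U_i)\|^2$. If $h$ is $L$-Lipschitz, then $\mathcal R_n(h)\le L^2c/n$, because the lengths of the slices sum to at most one. Lipschitz functions are dense in $L^2$. ∎

Write $s_i=s(\cdot\,;X_i)$, $\varepsilon_i=1(Y_i\ge\cdot)-s_i$, $\varphi_i=\varphi(X_i,Y_i)$, $\bar B_n=EB_n$ and $\mathbf U=(U_1,\dots,U_n)$. Expanding squares gives

$$
n\int A_n\,\mathrm d\mu=nB_n+\sum_i\|\varepsilon_i\|^2-Q_n+L_n,\tag{S.14}
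$$

where

$$
Q_n=\frac2{c-1}\sum_{j\sim l}\langle\varepsilon_j,\varepsilon_l\rangle,\qquad L_n=\frac2{c-1}\sum_{j\sim l}\langle s_j-s_l,\varepsilon_j-\varepsilon_l\rangle .
$$

Given $\mathbf U$, the $\varepsilon_i$ are independent and centered. Hence $EL_n^2\le8n\bar B_n$, and $Q_n$ is conditionally orthogonal to every function of a single response. With $V_i=V(\cdot,\cdot\,;X_i)\in L^2(\mu\otimes\mu)$,

$$
E(Q_n^2\mid\mathbf U)=\frac4{(c-1)^2}\sum_{j\sim l}\langle V_j,V_l\rangle=\frac2{c-1}\Big\{\sum_i\|V_i\|^2-n\mathcal R_n(V)\Big\}.\tag{S.15}
$$

Identity (S.14) also holds with $\mu$ replaced by a point mass at $t$. Taking expectations shows that $0\le a_n-a\le1$ and $\int(a_n-a)\,\mathrm d\mu=\bar B_n$. Therefore $\|a_n-a\|^2\le\bar B_n$ and $q_n=1-\mathcal S+\bar B_n/\theta_2$. Combining these facts with (S.12)–(S.14) gives, for later use,

$$
\Big\|\theta_2n(\widehat{\mathcal S}-E\widehat{\mathcal S})+n(B_n-\bar B_n)+\sum_i\varphi_i-Q_n\Big\|_2\le C\{c+(n\bar B_n)^{1/2}\}/\theta_2.\tag{S.16}
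$$

Now fix the distribution and let $c=o(n)$. Lemma 4 gives $\bar B_n\to0$. Together with the point-mass version of (S.14), it also gives $A_n(t)\to a(t)$ in probability for each $t$. Thus $\|A_n-a\|\to0$ in probability.

The functions $A_n$ are bounded by one and have total variation at most one. Such functions form a Donsker class, so asymptotic equicontinuity gives $\int(A_n-a)\,\mathrm d(\mu_n-\mu)=o_p(n^{-1/2})$; see van der Vaart (1998, Example 19.11 and Lemma 19.24). With (S.10) and (S.14), this yields

$$
\theta_2n(\widehat{\mathcal S}-\mathcal S)=-\Big(nB_n+\sum_i\varphi_i-Q_n\Big)+o_p(n^{1/2}).\tag{S.17}
$$

The expansion is first obtained with $\widehat\theta_2$ on the left. It shows that $\widehat{\mathcal S}-\mathcal S=o_p(1)$, which permits the replacement by $\theta_2$.

If $c\to\infty$, then $Q_n=o_p(n^{1/2})$ by (S.15), and the ordinary central limit theorem applies.

Let $c$ be fixed. Given $\mathbf U$, the variable $\sum_i\{\varphi_i-E(\varphi_i\mid U_i)\}-Q_n$ is a sum of independent, centered, bounded slice terms. By (S.15) and Lemma 4, its conditional variance divided by $n$ converges in probability to $E\,\mathrm{var}(\varphi_1\mid U_1)+2\theta_1/(c-1)$. After scaling by $n^{-1/2}$, its conditional characteristic function therefore converges to that of the corresponding normal law. Combining this with the central limit theorem for $\sum_iE(\varphi_i\mid U_i)$ proves the stated limit.

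For the last assertion, sufficiency is immediate. Conversely, suppose that $W_n=n^{1/2}(\widehat{\mathcal S}-\mathcal S)$ has a centered normal limit. Then the nonnegative variable $\arctan(W_n+n^{1/2}B_n/\theta_2)-\arctan W_n$ has mean tending to zero. Since $W_n$ is tight, $n^{1/2}B_n\to0$ in probability. ∎

### S.5. The positive parts of Theorems 2 and 3

We first compute the probability that two observations share a slice. For $v<v'$, put $x=v'-v$, $p=v/(1-x)$ and $p_*=\min(p,1-p)$. Let $K_x\sim\mathrm{Bin}(n-3,x)$ and $\gamma(x)=\mathrm{pr}(K_x\le c-2)$. For $c=o(n)$ and large $n$,

$$
\mathrm{pr}(2\sim3\mid U_1=u,U_2=v,U_3=v')=c^{-1}E\{c-1-K_x-1(v<u<v')\}_++O\{\gamma(x)e^{-np_*/c^2}\}.\tag{S.18}
$$

Indeed, two points with $k$ points between them share a slice for exactly $(c-1-k)_+$ residues of the number of points on their left. Given that $K_x$ of the other $n-3$ points lie between them, the number on the left is $\mathrm{Bin}(n-3-K_x,p)$. Lemma 1 now gives (S.18).

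**Proof of Theorem 2(i).** We claim that $\mathrm{cov}(nB_n,\sum_i\varphi_i)=o(n)$. Let $h(u)=E(\varphi_1\mid U_1=u)$, which is bounded and has integral zero. The covariance equals

$$
(c-1)^{-1}E\sum_{j\sim l}\|s_j-s_l\|^2\sum_ih(U_i).
$$

The terms with $i\in\{j,l\}$ contribute $O(n\bar B_n)=o(n)$.

For the other terms, integrate (S.18) against $h(u)\,\mathrm du$. The probability is constant on each of $(0,v)$, $(v,v')$ and $(v',1)$. We may subtract its value on the longer outer interval, and the shorter one has length at most $p_*$. The integral is therefore bounded in absolute value by

$$
C\gamma(x)\{x/c+(x+p_*)e^{-np_*/c^2}\}.
$$

The function $\gamma$ is the survival function of the $(c-1)$th of $n-3$ uniform order statistics. Hence $\int x^j\gamma(x)\,\mathrm dx\le C(c/n)^{j+1}$ for $j=0,1,2$. Also $\mathrm dv\,\mathrm dv'=(1-x)\,\mathrm dp\,\mathrm dx$. Let

$$
\omega(x)=\int_0^{1-x}\|s\{\cdot\,;F_X^{-1}(v+x)\}-s\{\cdot\,;F_X^{-1}(v)\}\|^2\,\mathrm dv .
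$$

The remaining terms are then bounded in absolute value by

$$
Cn\,(n/c)^2\int x\gamma(x)\omega(x)\,\mathrm dx+Cc^4 .
$$

The measures $(n/c)^2x\gamma(x)\,\mathrm dx$ have bounded mass and concentrate at zero. By continuity of translation in $L^2$, $\omega(x)\to0$ as $x\to0$. Since $c^4=o(n)$, the claim follows.

By (S.16), $\mathrm{cov}(\theta_2n\widehat{\mathcal S},\sum_i\varphi_i)=-nE\varphi_1^2+o(n)$. The Cauchy–Schwarz inequality gives $\liminf n\sigma_n^2\ge\tau_*^2$. Theorem 1 completes the proof. ∎

**Proof of Theorem 2(iii) for fixed $c$.** We show that $\mathrm{var}(nB_n)=o(n)$. Since $nB_n$ is a slice sum, (S.9) lets us work in the Poisson model.

Let $f_k$ be the contribution of the slices completed in block $k$. It is a function of $\xi_{k-1}$ and that block, and $0\le f_k\le M_k+c$. The Markov property and (S.3) give $|\mathrm{cov}(f_k,f_l)|\le4^{-(l-k-1)}\|f_k\|_2\|f_l\|_2$ for $l>k$. Hence, for every $A>0$,

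$$
\mathrm{var}\Big(\sum_kf_k\Big)\le C\sum_kEf_k^2\le CA\sum_kEf_k+CmE\{(M_1+c)^21(M_1+c>A)\}.
$$

Lemma 4 gives $\sum_kEf_k=o(n)$, and $EM_1$ is bounded. Divide by $n$, let $n\to\infty$, and then let $A\to\infty$. This proves $\mathrm{var}(nB_n)=o(n)$.

Now (S.15), (S.16) and Lemma 4 give $n\sigma_n^2\to\tau^2$. Theorem 1 gives the normal limit. ∎

**Proof of Theorem 3(i).** We may take $Y$ uniform on $(0,1)$. Let $f$ be as in (S.12). Given $\mathbf U$, the variable $f+Q_n$ is a sum of functions of single responses. Hence $\mathrm{var}\,f\ge EQ_n^2$.

Divide $(0,1)$ into $4H$ equal cells. Discard those within distance $C_1c^2/n$ of an endpoint, where $C_1$ is a large absolute constant. Let $I$ be the union of the remaining cells. Averaging (S.18) over $u$ shows that two observations at given locations in the same remaining cell share a slice with probability at least

$$
(c-1-c/4)/c-Ce^{-C_1}\ge1/8 .
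$$

Write $V_u=V\{\cdot,\cdot\,;F_X^{-1}(u)\}$, which is a nonnegative function. By (S.15) and the Cauchy–Schwarz inequality,

$$
EQ_n^2\ge\frac{n(n-1)}{4c^2}\sum_{\text{remaining cells}}\Big\|\int_{\rm cell}V_u\,\mathrm du\Big\|^2\ge\frac H{32}\Big\|\int_IV_u\,\mathrm du\Big\|^2 .
$$

Let $Y'$ be a conditionally independent copy of $Y$ given $U$. Then $E|Y-Y'|=(1-\mathcal S)/3$, and

$$
\Big\|\int_IV_u\,\mathrm du\Big\|\ge\int_I\mathrm{var}(Y\mid U=u)\,\mathrm du\ge\tfrac12E(Y-Y')^2-\frac{Cc^2}n\ge\frac{(1-s_0)^2}{18}-\frac{Cc^2}n .
$$

Since $c=o(H^{1/2})$, (S.13) gives $n\sigma_n\ge C^{-1}(1-s_0)^2H^{1/2}$ for all large $n$, uniformly over $\mathcal P(s_0)$. Theorem 1 gives the rate $c^2/H^{1/2}=(c^5/n)^{1/2}$. ∎

### S.6. The counterexamples

For a Borel set $D\subset(0,1)$ of measure $w\in(0,1/2)$, let

$$
Y=1(X\in D)+\eta,
$$

where $X$ and $\eta$ are independent and uniform on $(0,1)$. The joint density is bounded by one. Direct calculation gives

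$$
\mathcal S=2w(1-w),\qquad\varphi(X,Y)=\frac{2w-1}3\{1(X\in D)-w\},\qquad3nB_n=\sum_{h=1}^H\frac{k_h(c-k_h)}{c-1},
$$

where $k_h$ counts the points of slice $h$ that lie in $D$. In particular, $\mathcal S\le1/2$ and $\tau_*>0$.

Let $\Pi=\bigcup_{j\in\mathbb Z}(2j,2j+1]$. Let $\varpi$ be the even function of period one that equals $x(1-x)$ on $[0,1]$.

**Lemma 5.** *Take $c^2-1$ independent uniform points in $(x,x+c+z)$, together with the right endpoint. Cut them into $c$ slices, let $k_h$ count the points of slice $h$ in $\Pi$, and put*

$$
\Gamma=c^{-2}\sum_{h=1}^ck_h(c-k_h)/(c-1).
$$

*If $c\to\infty$, $x\bmod1\to x_*$ and $z\to z_*$, then*

$$
\Gamma\xrightarrow{d}\int_0^1\varpi\{x_*+z_*r+W^\circ(r)\}\,\mathrm dr,
$$

*where $W^\circ$ is a Brownian bridge. The limit is bounded and nonconstant. For large $c$, $\mathrm{var}\,\Gamma$ is bounded away from zero, uniformly in $x$ and $|z|\le2$.*

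*Proof.* The uniform quantile process converges to a Brownian bridge. By Skorokhod's representation, we may assume that the $i$th point is

$$
x+i/c+z_*i/c^2+W^\circ(i/c^2)+o(1),
$$

uniformly in $i$. Slice $h$ is then uniformly close to an equally spaced grid on $[y_h,y_h+1]$, where $y_h=x+h-1+z_*h/c+W^\circ(h/c)$. The measure of $\Pi\cap[y_h,y_h+1]$ is the fractional part of $y_h$ or one minus it. Thus $k_h(c-k_h)/c^2=\varpi(y_h)+o(1)$ uniformly, and the limit follows by Riemann summation.

The limiting functional is continuous, and it takes values near $0$ and near $1/4$ on suitable continuous bridges. Since $W^\circ$ has full support among such bridges, the limit is nonconstant. The last claim follows by passing to convergent subsequences of $(x\bmod1,z)$, because $\Gamma$ is bounded. ∎

Suppose that $c\to\infty$ and $c^2=o(n)$. Then $HU_{(c^2)}-c\xrightarrow{d}\mathcal N(0,1)$. Let $\Gamma_0$ be the statistic $\Gamma$ computed from $HU_{(1)},\dots,HU_{(c^2)}$. Conditioning on $U_{(c^2)}$ and applying Lemma 5 gives

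$$
\Gamma_0\xrightarrow{d}\Xi=\int_0^1\varpi\{W(r)\}\,\mathrm dr,\tag{S.19}
$$

where $W$ is a Brownian motion. The variable $\Xi$ is bounded and nonconstant. Cramér's theorem states that the independent summands of a normal variable are normal or constant. Hence a nonzero multiple of $\Xi$ plus an independent, possibly constant, normal variable is never normal.

By the convergence of types theorem, Theorems 2(ii) and 3(ii) follow once we exhibit a nonconstant, nonnormal subsequential limit under one normalization.

Given a subsequence $(n_k,c_k,H_k)$ and numbers $1/2>\ell_1>\ell_2>\cdots\to0$, define

$$
D=\bigcup_k\{x\in(\ell_{k+1},\ell_k]:H_kx\in\Pi\}.\tag{S.20}
$$

We always thin the subsequence so that $n_k\ell_{k+1}\le1/k$. Then $0<w<1/2$.

**Proof of Theorem 2(ii).** Pass to a subsequence on which $c\to\infty$, $n^{1/2}/c^2\to\kappa\in[0,\infty)$ and $c/n^{1/2}\to\rho\in[0,\infty]$. By (S.15) and (S.17), it suffices to study $nB_n+\sum_i\varphi_i$.

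*Case $\rho=0$.* Use (S.20) with $\ell_k=c_k^2/n_k$. The number of boundary points of $D$ in $[\ell_k,1]$ has a bound that depends only on the earlier terms of the subsequence. By further thinning, we make it $o(c_k)$.

At $n=n_k$, the interval $[0,\ell_{k+1}]$ is empty with probability tending to one. There are $c+O_p(1)$ slices wholly in $[0,\ell_k]$. Only $o(c)$ other slices contribute to $nB_n$, each by at most $c$. Therefore $3nB_n/c^2=\Gamma_0+o_p(1)$. Up to $o_p(1)$, this is also a function of the observations in $[0,\ell_k]$.

Replace $\varphi$ by $\{\varphi-E(\varphi\mid X>\ell_k)\}1(X>\ell_k)$. This changes $n^{-1/2}\sum_i\varphi_i$ by $o_p(1)$. Conditionally on the observations in $[0,\ell_k]$, the modified sum converges to $\mathcal N(0,E\varphi_1^2)$. Hence, by (S.19),

$$
c^{-2}\Big(nB_n+\sum_i\varphi_i\Big)\xrightarrow{d}\Xi/3+\kappa Z,
$$

where $Z\sim\mathcal N(0,E\varphi_1^2)$ is independent of $\Xi$. This limit is not normal.

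*Case $\rho>0$.* Since $H\to\infty$, Baire's theorem provides $w\in(0,1/2)$ such that $nw$ is within one of a multiple of $c$ for infinitely many $n$ in the subsequence. Restrict to these $n$, and take $D=(0,w]$.

If $M_D$ counts the observations in $D$, then $3nB_n=c^2\varpi(M_D/c)/(c-1)$. With $Z\sim\mathcal N\{0,w(1-w)\}$, it follows that

$$
3n^{-1/2}\Big(nB_n+\sum_i\varphi_i\Big)\xrightarrow{d}
\begin{cases}\rho\,\varpi(Z/\rho)-(1-2w)Z,&\rho<\infty,\\ |Z|-(1-2w)Z,&\rho=\infty.\end{cases}
$$

The second limit is nonnegative and nonconstant, so it is not normal. The first differs from $-(1-2w)Z$ by a bounded variable. If it were normal, the growth of its moment generating function would force its variance to be $(1-2w)^2\mathrm{var}\,Z$. Its variance is strictly larger, because $\varpi$ is even and nonconstant. ∎

**Proof of Theorem 2(iii) for diverging $c$.** Use (S.20) with $\ell_k=1/c_k$, and let $n=n_k$. Divide the ordered sample into groups of $c^2$ observations, with a possibly shorter last group. Condition on all the order statistics $U_{(ic^2)}$. The contributions of the groups to $nB_n$ are then independent.

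There are at least $n/(Cc^3)$ indices $i$ with $ic^2/n\in[\ell_k/3,\ell_k/2]$. For large $k$, each corresponding group has the following two properties with probability at least $1/2$: its endpoints lie in $(\ell_{k+1},\ell_k]$, and its length multiplied by $H$ is within two of $c$. On that event, Lemma 5 bounds its conditional variance below by $c^4/C$.

Hence $\mathrm{var}(nB_n)\ge nc/C$. The terms $\sum_i\varphi_i$ and $Q_n$ and the remainder in (S.16) have $L^2$ norm $O(n^{1/2})$. Thus $n\sigma_n^2\to\infty$ along the subsequence. ∎

**Proof of Theorem 3(ii).** If $c$ is not $o(n^{1/4})$, Theorem 2(ii) applies. Otherwise pass to a subsequence on which $c\to\infty$ and $H^{1/2}/c^2\to\kappa\in[0,\infty)$. At sample size $n$, take

$$
D=\{x\in(0,c^2/n]:Hx\in\Pi\}.
$$

Then $nE\varphi_1^2\le c^2$, $n\bar B_n\le Cc^2$ and $3nB_n/c^2=\Gamma_0+o_p(1)$. By (S.16),

$$
\theta_2n(\widehat{\mathcal S}-E\widehat{\mathcal S})-n\bar B_n=-nB_n+Q_n+O_p(c).
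$$

Given $\mathbf U$, $Q_n$ is a sum of $H$ independent centered slice terms. Their fourth moments are bounded, because only products in which every index occurs at least twice contribute, and there are $O(c^4)$ of these. All but $O_p(c)=o_p(H)$ slices avoid $D$, and each of those has conditional variance

$$
\frac{2c}{c-1}(1-w)^2\int_0^1\!\!\int_0^1\{\min(t,t')-tt'\}^2\,\mathrm dt\,\mathrm dt'\to\frac1{45}.
$$

By Lyapunov's theorem, $Q_n/H^{1/2}$ converges to $\mathcal N(0,1/45)$ conditionally on $\mathbf U$. Therefore $c^{-2}(-nB_n+Q_n)\xrightarrow{d}-\Xi/3+\kappa Z$, where $Z\sim\mathcal N(0,1/45)$ is independent of $\Xi$. This limit is not normal. ∎
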